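# Sensing While Training in Over-the-Air Federated Learning: Exact Limits and Optimal Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with integrated sensing, communication, and computation (FL-ISCC), devices keep collecting samples during training, process everything collected so far, and upload over a noisy channel. Experiments indicate that this is cheaper than collecting all samples first, but the largest possible saving is unknown. We determine it for smooth strongly convex losses, over all sensing schedules and all server rules. The findings are:

1) With computation budget $C$ and channel noise level $\nu$, the locally minimax excess loss is $(1+o(1))\nu\sqrt{\Lambda/C}$. The constant $\Lambda$ solves a variational problem over paths, and a spectral integral gives it within a factor $16/7$. One protocol attains it without knowing the Hessian or the gradient covariance.
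2) Optimal sensing during training needs at most $27/32$ of the computation of collecting first. Equality holds exactly when the sampling noise is isotropic.
3) When the sampling noise has condition number $\kappa$, the largest possible gain is $\Theta(\sqrt\kappa)$.
4) There is always an asymptotically optimal schedule whose average sensing rate never decreases. Front-loaded schedules gain at most a factor of two.

## I. Introduction

Edge devices often have to acquire their training data themselves. Federated learning (FL) keeps the data on the devices [2], and over-the-air computation aggregates their updates in one noisy transmission [3]. When sensing proceeds alongside training, the dataset size in each round becomes a design variable.

Liang, Chen, and Jiang [1] analyzed two algorithms of this kind, FedSGD-ISCC and FedAVG-ISCC. In their experiments, both need less latency and energy than their fixed-dataset counterparts. They also observed that early collection improves their convergence bounds while making the rounds more expensive. This suggests a question: *how much can sensing during training save, once both it and the fixed-dataset baseline are run optimally?*

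### A. Related work

Sensing and resource allocation in FL are usually designed from upper bounds on the training error. Liu et al. [4] and Wen et al. [5] optimize batch sizes in this way. For accumulating datasets, Karbalayghareh et al. [6] account for sensing quality, and Jiang et al. [7] for label composition. These works cover nonconvex losses and richer physical layers than we do. To our knowledge, none of them gives a matching lower bound, which is needed to identify an optimal schedule or the gain over a baseline.

Growing sample sizes have also been studied without a channel [8], [9], where geometric growth is the usual prescription. Channel noise changes the problem, because the server must average many rounds and those rounds share their samples.

Our proofs use several classical ideas. These are iterate averaging [10], the one-step estimator [11], and Elfving's treatment of experimental design through the weights of linear estimators [12]. Related allocation problems arise in multilevel estimation [13]. The comparison behind Theorem 3(i) is a quantitative instance of the equivalence between the trace and mean methods of real interpolation [14, Ch. 3].

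### B. Motivation and contribution

Early rounds are cheap and help to average out channel noise, but they give the first samples too much weight. We resolve this trade-off, including its leading constant.

- **Exact limit:** We prove a lower bound for all protocols, including those that adapt the schedule to the received signals, and we give a protocol that matches it (Theorems 1 and 2).
- **Optimal sensing:** We construct an optimal schedule and show that its average sensing rate is nondecreasing and lies between explicit limits (Lemma 2).
- **Gain of ISCC:** We bound the limit in closed form (Theorem 3). We then find the smallest possible gain exactly, and the largest within a factor of two (Corollary 1).

## II. System Model

We use the framework of [1], with equal sensing across devices, aligned static channels, and full-batch local steps.

### A. FL-ISCC framework

A server and $N$ devices train a model $w\in\mathbb R^q$. All samples are independent, and device $n$ draws from a distribution $P^n$. Let $f(w;z)$ be the sample loss and $F(w;\mathcal S)$ its average over a dataset $\mathcal S$. Put $F^n=\mathbb E_{z\sim P^n}f(\cdot;z)$ and $F=\frac1N\sum_nF^n$, and let $w^*$ minimize $F$. Round $t$ has four steps.

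1. **Broadcast:** The server announces a model $w_{t-1}$ and a dataset size $S_t\ge S_{t-1}$, which is a positive multiple of $N$.
2. **Sensing:** Device $n$ enlarges its dataset $\mathcal S_t^n$ to $S_t/N$ samples. The union of these datasets is $\mathcal S_t$.
3. **Local training:** Each device processes all of $\mathcal S_t^n$.
4. **Aggregation:** The server receives a noisy average of the uploads.

After $T$ rounds the server outputs $\hat w$, with excess loss $\mathcal E=\mathbb EF(\hat w)-F(w^*)$.

A *protocol* is any measurable, possibly randomized, rule for choosing the models, the sizes, $T$, and $\hat w$ from the signals received so far. It is *collect-first* if $S_1=\dots=S_T$.

### B. Updates for FedSGD-ISCC and FedAVG-ISCC

In FedSGD-ISCC the devices upload gradients. We set $\tau=1$ and $g(w;\mathcal S)=\nabla F(w;\mathcal S)$.

In FedAVG-ISCC, device $n$ takes $\tau$ gradient steps of size $\eta$ on $F(\cdot;\mathcal S^n)$ from $w$, and uploads the result $w^n$. We set $g(w;\mathcal S)=w-\frac1N\sum_nw^n$.

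### C. Communication model

Power control aligns the channels, so the communication error is receiver noise alone. For either algorithm the server can form

$$y_t=g(w_{t-1};\mathcal S_t)+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\nu^2I),\tag{1}$$

where $\nu>0$ is fixed. The errors are independent of one another and of the samples.

### D. Computation model

The *work* of a schedule $\mathbf S=(S_1,\dots,S_T)$ is $C(\mathbf S)=\sum_tS_t$. With $\chi$ cycles per sample, CPU frequency $f_c$, and energy coefficient $\varsigma$, the total latency and energy are

$$\frac{\tau\chi}{Nf_c}\,C(\mathbf S)+Tt^{\rm comm}\qquad\text{and}\qquad \tau\chi\varsigma f_c^2\,C(\mathbf S)+Te^{\rm comm}.\tag{2}$$

Here $t^{\rm comm}$ and $e^{\rm comm}$ are the costs of one aggregation. A protocol has *budget* $C$ if $C(\mathbf S)\le C$ for every sequence of received signals.

## III. Exact Limits and Performance Evaluation

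### A. Assumptions and preliminaries

The positive constants $\mu,L,M$ are known to the server.

**Assumption 1 (Curvature).** For every $z$, the Hessian of $f(\cdot;z)$ is $M$-Lipschitz and lies between $\mu I$ and $LI$.

**Assumption 2 (Sampling noise).** We have $\|w^*\|\le M$, $\mathbb E_{P^n}\|\nabla f(w^*;z)\|^8\le M^8$ for all $n$, and
$$\Sigma_0:=\frac1N\sum_n\operatorname{Cov}_{P^n}\nabla f(w^*;z)\succeq M^{-1}I .$$

**Assumption 3 (FedAVG-ISCC only).** The distributions $P^n$ coincide, and $0<\eta\le1/L$.

Let $H=\nabla^2F(w^*)$. Put $Q=I$ for FedSGD-ISCC and $Q=\eta\sum_{i=0}^{\tau-1}(I-\eta H)^i$ for FedAVG-ISCC. Define the positive definite matrices

$$G=QH,\qquad \Sigma=Q\Sigma_0Q,\qquad W=\tfrac12G^{-1}HG^{-1}.$$

Thus $\Sigma$ describes the sampling noise in the uploads, and $W$ converts an error in the uploads into excess loss.

Let $\Sigma$ have eigenvalues $\lambda_j$, and let $c_j$ be the diagonal entries of $W$ in a corresponding orthonormal eigenbasis. In that basis, put $b=(\sqrt{c_j})_j$ and $\|x\|_\Sigma^2=\sum_j\lambda_jx_j^2$. Then $\|b\|^2=\operatorname{tr}W$ and $\|b\|_\Sigma^2=\operatorname{tr}W\Sigma$.

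A *path* is a Lipschitz map $x:[0,\ell]\to\mathbb R^q$ from $0$ to $b$ with nondecreasing coordinates. Define

$$\Lambda=4\inf UJ^2,\qquad U=\int\frac{d\|x\|_\Sigma^2}{s},\qquad J=\int\sqrt s\,\|dx\|,\tag{3}$$

where the infimum is over paths $x$ and positive nondecreasing functions $s$ on $(0,\ell)$. The straight path with constant $s$ gives the value

$$\Lambda_0=4\operatorname{tr}(W)\operatorname{tr}(W\Sigma).$$

For a positive nondecreasing real schedule $\mathbf S$, define the $T\times T$ matrix $\Omega(\lambda)$ and the quantities $V$ and $R$ by

$$\Omega(\lambda)_{tt'}=\nu^2\mathbb 1\{t=t'\}+\frac{\lambda}{\max(S_t,S_{t'})},$$

$$V(\lambda;\mathbf S)=\frac1{\mathbf 1^\top\Omega(\lambda)^{-1}\mathbf 1},\qquad R(\mathbf S)=\sum_jc_jV(\lambda_j;\mathbf S).$$

The matrix $\Omega$ is the covariance of nested sample means observed through (1). Hence $V$ is the variance of the best linear unbiased estimator of their common mean.

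**Lemma 1.** *For every schedule,*

$$R(\mathbf S)=\min\sum_{t=1}^T\left[\nu^2\|x_t-x_{t-1}\|^2+\frac{\|x_t\|_\Sigma^2-\|x_{t-1}\|_\Sigma^2}{S_t}\right],\tag{4}$$

*where $0=x_0\le x_1\le\dots\le x_T=b$ coordinatewise. Moreover, $C(\mathbf S)R(\mathbf S)^2\ge\nu^2\Lambda$.*

*Proof.* See Appendix A.

**Lemma 2.** *There is a nondecreasing function*

$$r:(0,1]\to\left[\frac{4\lambda_{\min}}{3\nu^2},\ \frac{4\lambda_{\max}}{3\nu^2}\right]$$

*such that the schedule $S_t=t\,r(t/T)$, $1\le t\le T$, satisfies*

$$C(\mathbf S)R(\mathbf S)^2\le(1+O(1/T))\,\nu^2\Lambda .$$

*This remains true when $R(\mathbf S)$ is replaced by the objective in (4) at suitable feasible points with $\|x_t-x_{t-1}\|=O(1/T)$. The implied constants depend only on $q$ and on upper and lower bounds for the eigenvalues of $W$ and $\Sigma$.*

*Proof.* See Appendix B.

Together, the lemmas give

$$\nu^2\Lambda=\inf_{\mathbf S}C(\mathbf S)R(\mathbf S)^2.\tag{5}$$

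We have $R(\mathbf S)=\operatorname{tr}(W\,V(\Sigma;\mathbf S))$, and $V(\Sigma;\mathbf S)$ is the covariance of the best linear unbiased estimator in the vector model. By the Gauss–Markov theorem, it is nondecreasing in $\Sigma$ in the positive semidefinite order. So $\Lambda$ does not depend on the chosen basis and is nondecreasing in both matrices. By (3), it is homogeneous of degree two in $W$ and of degree one in $\Sigma$.

### B. Lower bound for all protocols

For given $H$ and $\Sigma_0$, the *Gaussian problems* have $f(w;z)=\frac12w^\top Hw-z^\top w$ and $P^n=\mathcal N(Hw^*,\Sigma_0)$. For bounded $w^*$, they satisfy Assumptions 1 and 2 with suitable constants.

**Theorem 1.** *Fix $H$, $\Sigma_0$, and a closed ball $B$ of positive radius. As $C\to\infty$, every protocol with budget $C$ satisfies*

$$\sup_{w^*\in B}\mathcal E\ \ge\ (1-o(1))\,\nu\sqrt{\Lambda/C}$$

*on the Gaussian problems, even if it knows $H$ and $\Sigma_0$. For collect-first protocols, the bound holds with $\Lambda_0$ in place of $\Lambda$, and it is attained.*

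*Proof.* See Appendix C.

### C. A matching protocol

The protocol first spends $o(C)$ work to obtain estimates $\hat G,\hat\Sigma,\hat W$. It then follows the schedule of Lemma 2 for these estimates, up to a negligible offset, and runs the usual update

$$w_t=w_{t-1}-\gamma y_t,\qquad\gamma=C^{-0.4}.\tag{6}$$

Let $x_t$ and $b$ be the points and endpoint of Lemma 2 for the estimates. Let $K_t$ be diagonal in the eigenbasis of $\hat\Sigma$, with entries $(x_{t,j}-x_{t-1,j})/b_j$. The output is

$$\hat w=\hat G^{-1}\sum_{t=1}^TK_t\,(\hat Gw_{t-1}-y_t).\tag{7}$$

**Theorem 2.** *There is a protocol with budget $C$ and $O(\sqrt C)$ rounds, depending only on $C,q,N,\mu,L,M,\nu,\eta,\tau$, such that*

$$\mathcal E\le(1+o(1))\,\nu\sqrt{\Lambda/C}$$

*on every problem satisfying Assumptions 1–3. The $o(1)$ term is uniform over these problems.*

*Proof.* See Appendix D.

### D. Evaluation of the constant

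Define

$$\Phi(u)=\operatorname{tr}\big[W\Sigma^2(\Sigma+uI)^{-2}\big],\qquad Z=\int_0^\infty\left(\frac{\Phi(u)}u\right)^{2/3}du.$$

**Theorem 3.** *The following bounds hold.*

*(i)* $\ \frac18Z^3\le\Lambda\le\frac27Z^3$.

*(ii)* $\ \frac{27}8(\operatorname{tr}W\Sigma^{1/2})^2\le\Lambda\le\frac{27}{32}\Lambda_0$. *The second inequality is an equality if and only if $\Sigma$ is a multiple of $I$.*

*(iii)* $\ \Lambda\le\frac{27}8\big(\sum_j(c_j^2\lambda_j)^{1/3}\big)^3$.

*Proof.* See Appendix E.

### E. Performance analysis and discussion

*1) Gain of ISCC.* At equal excess loss, the ratio of the optimal collect-first work to the optimal ISCC work tends to $\Gamma=\Lambda_0/\Lambda$.

**Corollary 1.** *If $\Sigma$ has condition number $\kappa$, then*

$$\frac{32}{27}\ \le\ \Gamma\ \le\ \frac8{27}\big(\kappa^{1/4}+\kappa^{-1/4}\big)^2 .$$

*The first inequality is strict unless $\kappa=1$. For every $\kappa$, some two-dimensional problem attains at least half of the upper bound.*

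*Proof.* The first inequality and its equality case are in Theorem 3(ii). For the second, let $a=\sqrt{\lambda_{\min}}$ and $A=\sqrt{\lambda_{\max}}$. Summing $c_j(\sqrt{\lambda_j}-a)(A-\sqrt{\lambda_j})\ge0$ gives

$$(a+A)\operatorname{tr}W\Sigma^{1/2}\ge\operatorname{tr}W\Sigma+aA\operatorname{tr}W\ge\sqrt{aA\Lambda_0}.$$

Now apply the first inequality of Theorem 3(ii).

For the last claim, take FedSGD-ISCC with $\Sigma=\operatorname{diag}(\kappa,1)$ and $W=\operatorname{diag}(1,\sqrt\kappa)$. Then $\Lambda_0=4\sqrt\kappa(1+\sqrt\kappa)^2$, while Theorem 3(iii) gives $\Lambda\le27\kappa$. ∎

*2) Sample collection strategy.* The schedule of Lemma 2 satisfies $S_t\le tS_T/T$, so it is never ahead of uniform sensing. Call a schedule *front-loaded* if $S_t\ge tS_T/T$ for all $t$. Its work is at least $TS_T/2$, while (4) gives $R\ge\nu^2\operatorname{tr}(W)/T+\operatorname{tr}(W\Sigma)/S_T$. Hence $C(\mathbf S)R(\mathbf S)^2\ge\nu^2\Lambda_0/2$. By the proof of Theorem 1, front-loaded sensing gains at most a factor of two, however large $\Gamma$ is.

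*3) Non-IID data.* For FedSGD-ISCC, $\Lambda$ depends only on $H$ and the average within-device covariance $\Sigma_0$. At a given $\nu$, disagreement among the local gradients $\nabla F^n(w^*)$ has no leading-order cost.

*4) Local updates and communication errors.* Suppose that the data are IID and $H=hI$. By homogeneity of $\Lambda$, the numbers of sample gradients needed by FedAVG-ISCC and by FedSGD-ISCC have limiting ratio

$$\frac{\nu_{\rm AVG}^2}{\nu_{\rm SGD}^2}\cdot\frac{\tau h^2}{\big(1-(1-\eta h)^\tau\big)^2}.$$

For small $\eta h$, this is minimized at $\tau\approx1.256/(\eta h)$. The constant is the positive root of $\exp(x)=1+2x$.

*5) Computational complexity.* The protocol of Theorem 2 uses $O(\sqrt C)$ rounds, so the communication terms in (2) are of lower order. This gives the following.

**Corollary 2.** *In the worst-case sense of Theorems 1 and 2, the least latency and energy needed for excess loss $\epsilon\to0$ are*

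$$(1+o(1))\frac{\tau\chi}{Nf_c}\cdot\frac{\nu^2\Lambda}{\epsilon^2}\qquad\text{and}\qquad(1+o(1))\,\tau\chi\varsigma f_c^2\cdot\frac{\nu^2\Lambda}{\epsilon^2}.$$

The order $\epsilon^{-2}$ comes from processing the whole accumulated dataset before every upload, and no schedule or server rule removes it. Devices that process only fresh samples lie outside this model. With averaged SGD they need $O(1/\epsilon)$ work [10].

## IV. Worked Examples

These examples evaluate the formulas above and are not simulations.

### A. Isotropic sampling noise

Let $\Sigma=\lambda I$ and $c=\operatorname{tr}W$. By Lemma 2, it is optimal to sense $4\lambda/(3\nu^2)$ samples in every round. The points $x_t=b(t/T)^{3/2}$ attain the limit, so round $t$ receives weight approximately proportional to $\sqrt t$. To leading order, excess loss $\epsilon$ requires the following resources.

| Strategy | Samples | Rounds | Work |
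|---|---|---|---|
| Optimal collect-first | $2c\lambda/\epsilon$ | $2c\nu^2/\epsilon$ | $4c^2\lambda\nu^2/\epsilon^2$ |
| Optimal ISCC | $3c\lambda/\epsilon$ | $\frac94c\nu^2/\epsilon$ | $\frac{27}8c^2\lambda\nu^2/\epsilon^2$ |

ISCC saves about 15.6% of the work, using 50% more samples and 12.5% more rounds.

### B. Anisotropic sampling noise

For the two-dimensional problem in Corollary 1 with $\kappa=10^4$, we have $15.1\le\Gamma\le30.3$. Many cheap rounds estimate the direction with little sampling noise, and a few expensive rounds estimate the other. Every front-loaded schedule needs more than $7.5$ times the optimal work.

## V. Conclusion

We found the exact leading-order cost of FL-ISCC for smooth strongly convex losses, together with a schedule and a server rule that attain it. Sensing during training saves at least $5/32$ of the work, and any further saving comes from anisotropy of the sampling noise. The lower bound is a worst case over problems with the same Hessian and gradient covariance, while the upper bound holds for each such problem. Fading channels, nonconvex losses, and FedAVG-ISCC with Non-IID data are not covered.

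## Appendix A: Proof of Lemma 1

We have $V(\lambda;\mathbf S)=\min\{a^\top\Omega(\lambda)a:\sum_ta_t=1\}$. With $A_t=\sum_{i\le t}a_i$, grouping pairs of rounds by their larger index gives

$$a^\top\Omega(\lambda)a=\sum_t\left[\nu^2a_t^2+\lambda\frac{A_t^2-A_{t-1}^2}{S_t}\right].$$

Stationarity in $A_t$, for $1\le t<T$, reads

$$\nu^2(a_{t+1}-a_t)=\lambda\,(1/S_t-1/S_{t+1})\,A_t.$$

By induction, all optimal weights have the sign of $a_1$. They sum to one, so they are positive. Applying this to each $\lambda_j$, with $x_{t,j}=b_jA_t$, proves (4).

Join the optimal points by segments, and put $s=S_t$ on segment $t$. The second terms in (4) then sum to $U$. By Cauchy–Schwarz, $J^2\le C(\mathbf S)\sum_t\|x_t-x_{t-1}\|^2$. Therefore

$$R(\mathbf S)\ge\frac{\nu^2J^2}{C(\mathbf S)}+U\ge\nu\sqrt{\frac{4UJ^2}{C(\mathbf S)}}\ge\nu\sqrt{\frac{\Lambda}{C(\mathbf S)}}.\qquad∎$$

## Appendix B: Proof of Lemma 2

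Let $E_1\le E_2$ be nondecreasing Lipschitz functions on $[0,\ell]$ that vanish at $0$, and let $s$ be positive and nondecreasing. Then

$$\int\frac{dE_1}s\le\int\frac{dE_2}s,\qquad\left(\int (E_1')^{1/3}\right)^3\le\left(\int\frac{dE_1}s\right)\left(\int\sqrt s\right)^2.\tag{8}$$

The first inequality holds because $1/s$ is a mixture of indicators of initial segments. The second is Hölder's inequality.

Call $(x,e)$ *regular* if $x$ is a 1-Lipschitz path on some $[0,\ell]$ and $e$ is a convex function on that interval with

$$e(0)=0,\quad e(\ell)=\|b\|_\Sigma,\quad\|x\|_\Sigma\le e,\quad\sqrt{\lambda_{\min}}\le e'\le\sqrt{\lambda_{\max}}.$$

Put $\mathcal I(e)=\int_0^\ell(2ee')^{1/3}$.

*1) Reduction to regular pairs.* Take any $(x,s)$ in (3), parametrized by arclength. Let $e$ be the greatest convex minorant of $\|x\|_\Sigma$. It agrees with $\|x\|_\Sigma$ at both endpoints. Since $\|x\|_\Sigma$ is nonnegative and $\sqrt{\lambda_{\max}}$-Lipschitz, we have $0\le e'\le\sqrt{\lambda_{\max}}$. By (8), $\mathcal I(e)^3\le UJ^2$.

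On each component of the open set $\{e<\|x\|_\Sigma\}$, the function $e$ is affine. Replace $x$ by its chord on each component. The result is a 1-Lipschitz path, and $\|x\|_\Sigma\le e$ by convexity of the norm.

Let $(0,p_1)$ be the maximal initial interval, possibly empty, on which $e'<\sqrt{\lambda_{\min}}$. Replace it by an interval of length $e(p_1)/\sqrt{\lambda_{\min}}$, on which $x$ and $e$ run linearly from $0$ to $x(p_1)$ and $e(p_1)$. This length is at least $\|x(p_1)\|$, so the new pair is regular.

On the old interval, $(2ee')^{1/3}\ge(2e/\lambda_{\min})^{1/3}e'$, and on the new interval equality holds. The integral of the right side depends only on $e(p_1)$. Hence $\mathcal I$ does not increase.

*2) Existence of a minimizer.* Regular pairs have $\|b\|\le\ell\le\|b\|_\Sigma/\sqrt{\lambda_{\min}}$. After rescaling the domain to $[0,1]$, the triples $(\ell,x,e)$ form a compact set by the Arzelà–Ascoli theorem. Derivatives of uniformly convergent convex functions converge almost everywhere, so $\mathcal I$ is continuous by dominated convergence. Fix a minimizer and write $\mathcal I$ for its value. Step 1 gives $4\mathcal I^3\le\Lambda$.

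*3) The sensing profile.* Put $s=(2ee')^{2/3}$, using the left derivative. Since $s(p)\asymp p^{2/3}$, the function $v(p)=\int_0^ps^{-1/2}$ is finite. Let $v_1=v(\ell)$, let $p(v)$ be the inverse function, and set $\phi(v)=s(p(v))$. Then $p'=\sqrt\phi$ almost everywhere, and

$$\int_0^{v_1}\phi\,dv=\int_0^\ell\sqrt s\,dp=\int_0^\ell\frac{2ee'}s\,dp=\mathcal I.$$

Also,

$$\frac d{dv}\,e(p(v))^{2/3}=\tfrac13\big(2e'(p(v))\big)^{4/3}.$$

So $e(p(v))^{2/3}/v$ is the running average of a nondecreasing function. It follows that

$$\frac{\phi(v)}v=\big(2e'(p(v))\big)^{2/3}\cdot\frac{e(p(v))^{2/3}}v$$

is nondecreasing and lies in $[\frac43\lambda_{\min},\frac43\lambda_{\max}]$. Define $r(u)=\phi(v_1u)/(\nu^2v_1u)$.

*4) Discretization.* Let $\delta=v_1/T$, so that $S_t=\phi(t\delta)/(\nu^2\delta)$, and take $x_t=x(p(t\delta))$. By Cauchy–Schwarz,

$$\|x_t-x_{t-1}\|^2\le\delta\int_{(t-1)\delta}^{t\delta}\phi=O(T^{-2}).$$

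Thus the first terms in (4) sum to at most $\nu^2\delta\mathcal I$. By monotonicity of $s$ and (8), the second terms sum to at most $\nu^2\delta\int d\|x\|_\Sigma^2/s\le\nu^2\delta\mathcal I$. Finally, monotonicity of $\phi$ gives

$$\mathcal I\le\nu^2\delta^2C(\mathbf S)\le\mathcal I+\delta\phi(v_1).\tag{9}$$

The work times the squared objective is therefore at most $4\nu^2\mathcal I^3(1+O(1/T))$. The quantities $\ell$, $v_1$, $\mathcal I$, and $\phi(v_1)$ are bounded above and below in terms of $q$ and the eigenvalue bounds. ∎

## Appendix C: Proof of Theorem 1

On a Gaussian problem, both algorithms have $g(w;\mathcal S_t)=Q(Hw-\bar z_t)$, where $\bar z_t$ is the sample mean. Put $\theta=Gw^*$. Observing $y_t$ is equivalent to observing

$$Y_t=Gw_{t-1}-y_t=\theta+Q(\bar z_t-Hw^*)-\varepsilon_t.$$

The excess loss of an output $\hat w$ is $(G\hat w-\theta)^\top W(G\hat w-\theta)$.

For a fixed schedule, the coordinates of $(Y_t)_t$ in the eigenbasis of $\Sigma$ are independent. Coordinate $j$ has law $\mathcal N(\theta_j\mathbf 1,\Omega(\lambda_j))$. Write $p_\theta^{\mathbf S}$ for the joint density.

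Condition on the protocol's own randomness. Only finitely many schedules fit the budget. Whether a sequence $Y$ leads the protocol to choose $\mathbf S$ does not depend on $\theta$. Hence the density of $(\mathbf S,Y)$ is $p_\theta^{\mathbf S}(Y)$ times an indicator that is free of $\theta$.

Let $w^\circ$ be the center of $B$, and give $\theta$ the prior $\mathcal N(Gw^\circ,\sigma^2I)$ with $\sigma^2=C^{-1/4}$. The posterior coordinates are independent Gaussians with variances $V_j/(1+V_j/\sigma^2)$, where $V_j=V(\lambda_j;\mathbf S)$ for the realized schedule. Since $V_j\le R(\mathbf S)/c_{\min}$, the posterior expected loss of any output is at least

$$\frac{R(\mathbf S)}{1+R(\mathbf S)/(\sigma^2c_{\min})}.$$

This expression increases with $R(\mathbf S)$, and Lemma 1 gives $R(\mathbf S)\ge\nu\sqrt{\Lambda/C}$. So the Bayes risk is at least $(1-o(1))\nu\sqrt{\Lambda/C}$.

We may assume $\hat w\in B$, because projection onto $B$ in the $H$-norm does not increase the loss when $w^*\in B$. The event $w^*\notin B$ then contributes an amount exponentially small in $C^{1/4}$ to the Bayes risk. This proves the first claim.

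For a constant schedule of size $S$, we have $R=\nu^2\operatorname{tr}(W)/T+\operatorname{tr}(W\Sigma)/S\ge\nu\sqrt{\Lambda_0/C}$, and the same argument applies. The output $G^{-1}\frac1T\sum_tY_t$ has excess loss exactly $R$. Balancing the two terms attains the bound up to rounding. ∎

## Appendix D: Proof of Theorem 2

Implied constants depend only on $q,N,\mu,L,M,\nu,\eta,\tau$, and $C$ is large. Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Set

$$m=N\lceil C^{0.45}\rceil,\qquad\alpha=C^{-0.1},\qquad k=\lceil\ln C\rceil.$$

*1) The protocol.* The pilot has three parts.

- With $m$ samples, run (6) from $0$ for $m$ rounds, and call the result $\tilde w$.
- With the same samples, broadcast $\tilde w$ and each of its $q$ coordinate shifts by $\alpha$, for $m$ rounds each. The difference quotients of the averaged signals form the columns of $\hat G$.
- For $i=1,\dots,k$, use $im$ samples and broadcast $\tilde w$ for $k^3m$ rounds. Let $\bar y_i$ be the averaged signal. Let $\hat\Sigma$ be the centered sample covariance of the $k$ vectors $\sqrt m\,(i\bar y_i-(i-1)\bar y_{i-1})$.

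The assumptions place the spectra of $G$ and $\Sigma$ in known compact intervals of positive numbers. Replace each estimate by its nearest point in a finite $1/C$-net of the symmetric matrices with spectrum in that interval. This at most doubles the error, up to $1/C$, and makes all later choices measurable.

The map $H\mapsto G$ is either the identity or $H\mapsto I-(I-\eta H)^\tau$. It has a continuous inverse on this range, which defines $\hat H$ and $\hat W=\frac12\hat G^{-1}\hat H\hat G^{-1}$. The pilot uses $O(k^5m^2)=o(C)$ work and $O(k^4m)=o(\sqrt C)$ rounds.

For the main stage, number the rounds from $1$ again and apply Lemma 2 to $(\hat W,\hat\Sigma)$. Raise each size $S$ to $N\lceil(S+C^{0.49})/N\rceil$, which exceeds $km$. Take the largest $T$ that fits the remaining budget, run (6) from $\tilde w$, and output (7).

By (9), $T\asymp\sqrt C$, and the schedule before raising has work $(1-o(1))C$. Raising sizes can only decrease the objective in (4). With $\hat\Lambda=\Lambda(\hat W,\hat\Sigma)$, that objective is therefore at most

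$$(1+o(1))\,\nu\sqrt{\hat\Lambda/C}.\tag{10}$$

We also have $\sum_tK_t=I$ and $\|K_t\|=O(C^{-1/2})$. For the moment bounds below, continue the recursion to a deterministic $O(\sqrt C)$ horizon, with $S_t=S_T$ and $K_t=0$ for $t>T$.

*2) Linearization.* Let $\zeta$ be the supremum, over devices and all total sizes $S\ge m$, of

$$\|\nabla F(w^*;\mathcal S^n)-\nabla F^n(w^*)\|+\|\nabla^2F(w^*;\mathcal S^n)-\nabla^2F^n(w^*)\|.$$

Sample means form reverse martingales. The Doob and Marcinkiewicz–Zygmund inequalities therefore give $\|\zeta\|_8=O(m^{-1/2})$. Put $\xi(\mathcal S)=Q\nabla F(w^*;\mathcal S)$, which is $O(\zeta)$. We claim that, for all $w$,

$$g(w;\mathcal S)=G(w-w^*)+\xi(\mathcal S)+O(\|w-w^*\|^2+\zeta^2),\qquad g(w^*;\mathcal S)=O(\zeta).\tag{11}$$

For FedSGD-ISCC this follows from Taylor's formula.

For FedAVG-ISCC, a local step is a contraction with factor $1-\eta\mu$, and it moves $w^*$ by at most $\eta\zeta$. So the deviation $\Delta_i$ from $w^*$ after $i$ local steps satisfies $\|\Delta_i\|\le\|\Delta_0\|+i\eta\zeta$. Taylor's formula then gives

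$$\Delta_{i+1}=(I-\eta H)\Delta_i-\eta\nabla F(w^*;\mathcal S^n)+O(\|\Delta_0\|^2+\zeta^2).$$

Iterating and averaging over devices proves (11).

*3) The iterates.* The map $g(\cdot;\mathcal S)$ is Lipschitz and strongly monotone, with constants independent of $\mathcal S$. For FedAVG-ISCC this holds because it is the identity minus an average of contractions. Hence $w\mapsto w-\gamma g(w;\mathcal S)$ contracts by a factor $1-\mu'\gamma$ for some constant $\mu'>0$.

Let $\omega_0=0$, $\omega_t=(1-\gamma)\omega_{t-1}-\gamma\varepsilon_t$, and $d_t=w_t-w^*-\omega_t$. The Gaussian vector $\omega_t$ has $\|\omega_t\|_8=O(\sqrt\gamma)$. From

$$d_t=d_{t-1}+\gamma\omega_{t-1}-\gamma g(w^*+d_{t-1}+\omega_{t-1};\mathcal S_t)$$

we obtain

$$\|d_t\|\le(1-\mu'\gamma)\|d_{t-1}\|+O(\gamma)(\|\omega_{t-1}\|+\zeta).$$

Since $m\gamma\ge C^{0.05}$, Minkowski's inequality gives $\|\tilde w-w^*\|_8=O(C^{-0.2})$. The same recursion started from $\tilde w$ gives $\|w_t-w^*\|_8=O(C^{-0.2})$ throughout the main stage.

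*4) The pilot estimates.* The term $\xi$ cancels in each difference quotient. By (11),

$$\|\hat G-G\|_4=O\big((\alpha^2+C^{-0.4}+m^{-1/2})/\alpha\big)=O(C^{-0.1}).$$

Let $\mathcal D_i$ be the $i$th block of $m$ samples. Again by (11),

$$\sqrt m\,(i\bar y_i-(i-1)\bar y_{i-1})=\sqrt m\,G(\tilde w-w^*)+\sqrt m\,\xi(\mathcal D_i)+\text{error},$$

where the error has $L^4$ norm $O(k^{-1/2}+k\sqrt m\,C^{-0.4})=o(1)$. Centering removes the first term. The vectors $\sqrt m\,\xi(\mathcal D_i)$ are independent, with mean zero, covariance $\Sigma$, and bounded fourth moments. Hence $\|\hat\Sigma-\Sigma\|_2=o(1)$.

Let $\delta\ge0$ be the least number such that

$$\Sigma\preceq(1+\delta)\hat\Sigma,\quad\hat\Sigma\preceq(1+\delta)\Sigma,\quad\tfrac12\hat G^{-1}H\hat G^{-1}\preceq(1+\delta)\hat W,\quad\hat W\preceq(1+\delta)W.$$

Then $\delta$ is bounded and tends to zero in probability, uniformly over problems. Monotonicity and homogeneity give $\hat\Lambda\le(1+\delta)^3\Lambda$.

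*5) The output.* Split $\xi(\mathcal S_t)=\xi'_t+\xi''_t$, where $\xi_t''$ is the contribution of the $km$ pilot samples. Then $\|\xi_t''\|_8=O(\sqrt{km}\,C^{-0.49})$. By (7) and (11),

$$\hat w-w^*=X+X',\qquad X=-\hat G^{-1}\sum_tK_t(\xi_t'+\varepsilon_t).$$

Here $X'$ collects the terms $(\hat G-G)(w_{t-1}-w^*)$, the remainders in (11), and $\xi''_t$. Hölder's and Minkowski's inequalities give

$$\|X'\|_2=O\big(C^{-0.3}+C^{-0.4}+\sqrt k\,C^{-0.265}\big)=o(C^{-1/4}).$$

Given the pilot, $\sum_tK_t\varepsilon_t$ is Gaussian with covariance $O(C^{-1/2})$. Also $\|\xi_t'\|_8=O(C^{-0.225})$. Hence $\mathbb E\|X\|^3=O(C^{-0.675})=o(C^{-1/2})$.

Given the pilot, the schedule and the weights are fixed, and the new samples are independent of them. Order the samples in groups of $N$, with one from each device. The sum of $Q\nabla f(w^*;z)$ over a group has mean zero and covariance $N\Sigma$. Therefore $\hat GX$ has conditional mean zero and conditional covariance at most

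$$\nu^2\sum_tK_t^2+\sum_{i=1}^{S_T}B_i\Sigma B_i,\qquad B_i=\sum_{t:\,S_t\ge i}\frac{K_t}{S_t}.$$

With $\hat\Sigma$ in place of $\Sigma$, the trace of this matrix against $\hat W$ is the objective in (4), by the identity in Appendix A. So (10) gives

$$\mathbb E\,\tfrac12X^\top HX\le(1+o(1))\,\mathbb E\big[(1+\delta)^{7/2}\big]\,\nu\sqrt{\Lambda/C}=(1+o(1))\,\nu\sqrt{\Lambda/C}.$$

By Taylor's formula and the third-moment bound, the same estimate holds for $\mathbb EF(w^*+X)-F(w^*)$. Finally, $\|\nabla F\|^2\le2L(F-F(w^*))$ implies that $\sqrt{F-F(w^*)}$ is $\sqrt{L/2}$-Lipschitz. Adding $X'$ thus changes the square root of the expected excess loss by $o(C^{-1/4})$. ∎

## Appendix E: Proof of Theorem 3

*1) Part (i).* For $u>0$, let $\vartheta_j=u/(\lambda_j+u)$ and $x_j(u)=b_j\vartheta_j$. This curve is a path when parametrized by $u/(1+u)$. The point $x(u)$ minimizes $\|x\|_\Sigma^2+u\|x-b\|^2$, and $\|x(u)-b\|^2=\Phi(u)$. Define

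$$\beta_i=\frac1\Phi\sum_jc_j(1-\vartheta_j)^2\vartheta_j^i\quad(i=1,2),\qquad E=\|x(u)\|_\Sigma^2,\qquad\psi=(u\Phi^2)^{1/3}.$$

Then $\beta_1^2\le\beta_2$ and $Z=\int\psi\,du/u$. Let $\langle\cdot\rangle$ denote the average under the probability measure $\psi\,du/(Zu)$, and let a dot denote $u\,d/du$. Using $\dot\vartheta_j=\vartheta_j(1-\vartheta_j)$ and $\lambda_j\vartheta_j=u(1-\vartheta_j)$, we find

$$\dot\Phi=-2\Phi\beta_1,\qquad\dot E=2u\Phi\beta_1,\qquad\|\dot x\|^2=\Phi\beta_2,$$

$$\dot\beta_1=\beta_1-3\beta_2+2\beta_1^2,\qquad\dot\psi=\tfrac13\psi(1-4\beta_1).$$

Both $\psi$ and $\psi\beta_1$ vanish at $0$ and at $\infty$. Integrating their derivatives gives

$$\langle\beta_1\rangle=\tfrac14,\qquad3\langle\beta_2\rangle=\tfrac43\langle\beta_1\rangle+\tfrac23\langle\beta_1^2\rangle\le\tfrac13+\tfrac23\langle\beta_2\rangle.$$

Hence $\langle\beta_2\rangle\le1/7$.

For the upper bound, use this path with $s=(u^2\Phi)^{1/3}$, which is increasing because $u^2\Phi=\sum_jc_j\lambda_j^2\vartheta_j^2$. Then $U=2Z\langle\beta_1\rangle=Z/2$ and $J=Z\langle\sqrt{\beta_2}\rangle\le Z/\sqrt7$. Thus $\Lambda\le2Z^3/7$.

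For the lower bound, let $E_*(\rho)=\min\{\|x\|_\Sigma^2:\|x-b\|\le\rho\}$. This function is Lipschitz and nonincreasing, and it vanishes for $\rho\ge\|b\|$. At $\rho=\sqrt{\Phi(u)}$, the minimum is attained by $x(u)$.

Any path $\tilde x$ parametrized by arclength on $[0,\ell]$ has $\ell\ge\|b\|$ and $\|\tilde x(p)\|_\Sigma^2\ge E_*(\ell-p)$. By (8), for any $s$,

$$(UJ^2)^{1/3}\ge\int_0^{\|b\|}|E_*'|^{1/3}\,d\rho=\int_0^\infty\big(\dot E\,\dot\rho^2\big)^{1/3}\frac{du}u=2^{1/3}Z\langle\beta_1\rangle,$$

where we used $\dot\rho=-\sqrt\Phi\,\beta_1$. Thus $\Lambda\ge Z^3/8$.

*2) Part (ii).* Take $x_j(v)=b_jv^{\alpha_j}$ and $s(v)=v$ on $[0,1]$, with $\alpha_j\ge1$. By Cauchy–Schwarz, $J^2\le\frac12\int\|x'\|^2$. Hence

$$\Lambda\le2\left(\sum_jc_j\lambda_j\frac{2\alpha_j}{2\alpha_j-1}\right)\left(\sum_jc_j\frac{\alpha_j^2}{2\alpha_j-1}\right).$$

When every $\alpha_j=3/2$, the right side equals $\frac{27}{32}\Lambda_0$. Its logarithmic derivative in $\alpha_j$ at that point is

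$$\frac{c_j}3\left(\frac1{\operatorname{tr}W}-\frac{\lambda_j}{\operatorname{tr}W\Sigma}\right).$$

Unless all eigenvalues coincide, one of these derivatives is nonzero, and so $\Lambda<\frac{27}{32}\Lambda_0$.

If $\Sigma=\lambda I$, then $Z=3\lambda^{1/3}(\operatorname{tr}W)^{2/3}$, and the lower bound in part (i) gives $\Lambda=\frac{27}{32}\Lambda_0$. In particular, $\Lambda=27\lambda/8$ for the scalar problem with $c=1$.

Lemma 1 for this scalar problem gives $V(\lambda_j;\mathbf S)\ge\nu\sqrt{27\lambda_j/(8C(\mathbf S))}$. Multiplying by $c_j$, summing, and applying (5) proves the first inequality of (ii).

*3) Part (iii).* Let $P=\sum_j(c_j^2\lambda_j)^{1/3}$, and split a large budget $C$ into parts $C_j=C(c_j^2\lambda_j)^{1/3}/P$. Lemma 2 for the scalar problem gives schedules $\mathbf S^j$ with work at most $C_j$ and

$$V(\lambda_j;\mathbf S^j)\le(1+o(1))\,\nu\sqrt{27\lambda_j/(8C_j)}.$$

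Sort all their entries into one schedule $\mathbf S$. The matrix $\Omega(\lambda_j)$ for $\mathbf S^j$ is a principal submatrix of that for $\mathbf S$. Giving zero weight to the other rounds shows that $V(\lambda_j;\mathbf S)\le V(\lambda_j;\mathbf S^j)$. Therefore $R(\mathbf S)\le(1+o(1))\,\nu\sqrt{27P^3/(8C)}$, and (5) completes the proof. ∎

## References

[1] Y. Liang, Q. Chen, and H. Jiang, "Federated learning with integrated sensing, communication, and computation: Frameworks and performance analysis," arXiv:2409.11240, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[4] P. Liu et al., "Toward ambient intelligence: Federated edge learning with task-oriented sensing, computation, and communication integration," *IEEE J. Sel. Topics Signal Process.*, 2023.

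[5] D. Wen, S. Xie, X. Cao, Y. Cui, J. Xu, Y. Shi, and S. Cui, "Integrated sensing, communication, and computation for over-the-air federated edge learning," arXiv:2508.15185, 2025.

[6] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718, 2026.

[7] L. Jiang, K. Meng, and C. Masouros, "ISAC for AI: Sensing scheduling for training-efficient data distributions in federated learning," arXiv:2612.07672, 2026.

[8] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu, "Sample size selection in optimization methods for machine learning," *Math. Program.*, 2012.

[9] R. Pasupathy, P. Glynn, S. Ghosh, and F. S. Hashemi, "On sampling rates in simulation-based recursions," *SIAM J. Optim.*, 2018.

[10] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

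[11] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[12] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, 1952.

[13] D. Schaden and E. Ullmann, "On multilevel best linear unbiased estimators," *SIAM/ASA J. Uncertain. Quantif.*, 2020.

[14] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.
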